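# The Value of Learning Reserve Prices from a Patient Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who sets reserve prices from a buyer's past bids invites the buyer to manipulate those bids. We ask how much such learning can gain over the best static reserve when the buyer is patient and truthful bidding must remain optimal. The answer depends on the tails of the value distributions. For monotone hazard rate (MHR) distributions, the largest possible gain is a factor between $e$ and $4$. For regular distributions on $[1,H]$ it is $\Theta(\log H/(\log\log H)^2)$, and for arbitrary distributions on $[1,H]$ it is $\Theta(\log H)$. The last two gains are attained by exactly incentive compatible policies that earn almost all, or all, of the Myersonian revenue of each type in the prior. The MHR and regular upper bounds follow from revenue-incentive tradeoffs that hold for every policy, distribution by distribution. We also treat policies with unlimited memory, for which the gain on regular distributions is $\Theta(\log H/\log\log H)$.

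## 1. Introduction

Ad exchanges sell to the same advertisers day after day, and yesterday's bids are the obvious data for setting today's reserves. An advertiser who understands this will bid to influence her future prices. The standard remedies need the advertiser to be impatient, to be small relative to the market, or to have competitors whose bids reveal her distribution.

Deng et al. (2021) study what remains for a patient buyer in a small market. They measure incentives by the derivative of the buyer's future utility under a uniform scaling of her bids. Linear policies exchange this metric for revenue one for one. Suitable non-linear randomized policies do better, because a higher bid can make a favorable reserve more likely.

Their finding raises a more basic question. *Can randomization remove the incentive to manipulate entirely, against all deviations, while keeping the revenue benefit of learning?* The natural baseline is the best static reserve, which ignores the bids and so cannot be manipulated. If incentives are disregarded, learning beats this baseline by a factor of up to $\Theta(\log H)$ for values in $[1,H]$. We determine how much of this factor survives.

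**Our Contributions.** Define the *gain* of a class of value distributions as the largest ratio, over priors on the class, between the revenue of an incentive compatible policy and that of the best static reserve. We prove the following bounds. The middle column concerns the model of Deng et al. (2021). In the last column, reserves may depend on the whole history of an arbitrarily long interaction.

| Value distributions | Gain | Gain with memory |
|---|---|---|
| MHR | between $e$ and $4$ | at most $(\log\log H)^{O(1)}$ on $[1,H]$ |
| $\alpha$-strongly regular | $(1+o(1))/\alpha$ as $\alpha\to0$ | not studied |
| Regular on $[1,H]$ | $\Theta\big(\log H/(\log\log H)^2\big)$ | $\Theta(\log H/\log\log H)$ |
| Arbitrary on $[1,H]$ | $\Theta(\log H)$ | $\Theta(\log H)$ |

For light tails, learning is worth little. For every policy there is one random reserve, independent of the bids, such that on every MHR distribution
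$$\text{policy's revenue}\le 4\cdot\text{static revenue}+2\cdot\text{buyer's gain from manipulation}.$$

For heavy tails, learning can be worth nearly as much as it is against a naive buyer. A heavy-tailed buyer draws most of her surplus from rare high values. The seller can put a small probability on high reserves, arranged to act as a scoring rule for the shape of the tail. When the prior ties this shape to the monopoly price, the buyer willingly reveals that price.

Our main technical result is the matching upper bound for regular distributions (Theorem 5.1). It uses metric entropy to limit how many types such a scoring rule can separate, and combines the resulting estimates across scales. It too is a tradeoff for arbitrary policies, and the coefficient on the buyer's gain from manipulation tends to $1$. Thus a one-for-one law, which Deng et al. prove locally for linear policies, bounds every policy once a static term is set aside.

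**Related Work.** Amin et al. (2013) show that a patient buyer forces linear regret in the worst case. When the buyer has one fixed value and is as patient as the seller, a constant price is optimal (see Vanunts & Drutsa, 2018). Neither result compares learning with static pricing when the buyer's private information is a distribution. Positive results use impatience, large markets (Liu et al., 2018), or the bids of similar competitors (Kanoria & Nazerzadeh, 2014). Tang & Zeng (2018) and Nedelec et al. (2019) analyze buyers who fake a distribution, and we use their quantile-matching deviation in Section 6. Deng et al. (2025) design truthful distribution-reporting mechanisms with entry fees computed from other buyers' reports.

Our two-stage problem is sequential screening (Courty & Li, 2000) with ex post participation and no payments to the buyer. Krähmer & Strausz (2015) give conditions under which a static contract is optimal under ex post participation. Bergemann et al. (2020) characterize when it is optimal and solve the case of two types, where the low type may be rationed. Proposition 3.3 iterates that rationing. The closest approximation result is by Bergemann et al. (2022), who obtain a factor of $2$ when revenue is concave in the price and all types share a support. Their argument drops the incentive constraints, and they show that this relaxation has an unbounded gap even for MHR types. To our knowledge, no constant bound for MHR types and no tight bound for regular types was known.

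Papadimitriou et al. (2016) and Ashlagi et al. (2016) separate dynamic from static mechanisms by charging in the first stage for future surplus. Here the first stage is free, and revenue never exceeds the Myersonian revenue of the realized type. Two of our techniques have precedents in multi-item pricing. Chawla et al. (2019) relate revenue to the change in utility under scaled prices. Briest et al. (2010) and Hart & Nisan (2013) build menus from well-separated vectors.

## 2. Preliminaries

A *type* is a distribution $F$ on $\mathbb R_{\ge0}$ with mean $W_F\in(0,\infty)$. Let $S_F(r)=\Pr_{v\sim F}[v\ge r]$. At reserve $r$, the revenue and the buyer's utility are
$$R_F(r)=rS_F(r),\qquad U_F(r)=\mathbb E(v-r)^+=\int_r^\infty S_F(s)\,ds.$$
Let $\mathrm{OPT}(F)=\sup_rR_F(r)$. We allow the reserve $\infty$, at which both quantities vanish. A *lottery* $\mu$ is a distribution of reserves, and $R_F(\mu)$ and $U_F(\mu)$ denote expectations. By Fubini's theorem,
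$$U_F(\mu)=\int_{\mathbb R}\mu([0,e^x])\,R_F(e^x)\,dx,\qquad W_F=\int_{\mathbb R}R_F(e^x)\,dx.\tag{1}$$

For $\alpha\in[0,1)$, a type is *$\alpha$-strongly regular* if $S_F^{-(1-\alpha)}$ is convex on $\{r\ge0:S_F(r)>0\}$. For $\alpha=1$ we require $-\ln S_F$ to be convex there. For smooth distributions this says that the virtual value has slope at least $\alpha$ (Cole & Roughgarden, 2014). The cases $\alpha=0$ and $\alpha=1$ are the *regular* and *MHR* types. An atom at the top of the support is allowed.

Throughout, $L=\ln H$, and $\mathcal R_H$ is the class of regular types supported in $[1,H]$.

### 2.1. Reserve Pricing Policies

We use the two-stage model of Deng et al. (2021), with one buyer unless stated otherwise. Each stage has a unit mass of queries with values distributed according to the buyer's private type. In stage 1 the reserve is zero, and the seller observes the bid distribution $F'$. A *policy* $M$, to which the seller commits, then draws the stage-2 reserve from a lottery $M_{F'}$.

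The buyer can present any $F'$ in stage 1 at no cost, and truthful bidding is optimal in stage 2. The revenue under truthful bidding and the buyer's regret for being truthful are
$$\mathrm{Rev}_M(F)=R_F(M_F),\qquad \mathrm{Reg}_M(F)=\sup_{F'}U_F(M_{F'})-U_F(M_F).$$
The policy is *incentive compatible* (IC) if its regret is zero for every type.

Our two-stage constructions are *menu policies*. Given finitely many lotteries, such a policy assigns to $F'$ one that maximizes $U_{F'}$. A menu policy is IC. It stays IC when applied after every stage of a longer interaction, under any discounting, because a truthful buyer always receives her favorite lottery.

### 2.2. The Gain from Learning

For a finitely supported prior $\pi$ over types, let $\mathrm{Static}(\pi)=\sup_r\mathbb E_{F\sim\pi}R_F(r)$. For a class $\mathcal F$, define
$$\mathrm{Gain}(\mathcal F)=\sup_{\pi\text{ on }\mathcal F}\ \sup_{M\text{ IC}}\ \frac{\mathbb E_{F\sim\pi}\mathrm{Rev}_M(F)}{\mathrm{Static}(\pi)}.$$
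For types on $[1,H]$, (1) gives
$$\mathbb E_\pi\mathrm{OPT}(F)\le\mathbb E_\pi W_F\le(1+L)\,\mathrm{Static}(\pi).\tag{2}$$
The ratio between the two ends is of order $L$ already for point masses at $e^j$, $1\le j\le L$, with prior weights proportional to $e^{-j}$. Any better bound must therefore use incentives.

## 3. Light-tailed Distributions

For $B>1$, let $\tau_B(F)$ be the least $\tau$ such that $U_F(s)\le\tau R_F(s)$ for all $s\ge W_F/B$.

**Theorem 3.1.** *For every policy $M$ and every $B>1$, there is a lottery $\nu$ such that every type with $\tau_B(F)<\infty$ satisfies*
$$\mathrm{Rev}_M(F)\le\frac B{B-1}\Big(\tau_B(F)\,R_F(\nu)+\mathrm{Reg}_M(F)\Big).$$

*Proof.* Let $u(v)=\sup_{F'}\mathbb E_{r\sim M_{F'}}(v-r)^+$. This function is convex, nondecreasing and $1$-Lipschitz, with $u(0)=0$. Its right derivative is therefore the distribution function of a lottery $\mu^*$, and $u(v)=\mathbb E_{r\sim\mu^*}(v-r)^+$. Let $\nu$ be the law of $r/B$ for $r\sim\mu^*$.

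Fix $F$ and write $W=W_F$ and $\tau=\tau_B(F)$. For all $v$ and $r$,
$$(B-1)\,r\,\mathbf 1[v\ge r]\le(Bv-r)^+-B(v-r)^+.$$
Taking expectations gives $(B-1)\mathrm{Rev}_M(F)\le\mathbb E\,u(Bv)-B\,U_F(M_F)$. Jensen's inequality gives $U_F(M_F)+\mathrm{Reg}_M(F)\ge u(W)$. Hence
$$(B-1)\mathrm{Rev}_M(F)\le B\,\mathrm{Reg}_M(F)+\mathbb E_{r\sim\mu^*}\Delta(r),$$
where $\Delta(r)=B\,U_F(r/B)-B(W-r)^+$.

It remains to show that $\Delta(r)\le B\tau R_F(r/B)$. For $r\ge W$, this is the definition of $\tau$. On $[0,W]$ the function $\Delta$ is convex with $\Delta(0)=0$, so
$$\Delta(r)\le\tfrac rW\Delta(W)\le\tau r\,S_F(W/B)\le B\tau R_F(r/B).\qquad\square$$

**Corollary 3.2.** *Let $\alpha\in(0,1]$. For every policy $M$ and every prior $\pi$ on $\alpha$-strongly regular types,*
$$\sqrt{\mathbb E_\pi\mathrm{Rev}_M}\le\sqrt{\mathrm{Static}(\pi)}+\sqrt{\mathrm{Static}(\pi)/\alpha+\mathbb E_\pi\mathrm{Reg}_M}.$$
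*In particular, the gain of this class is at most $(1+\alpha^{-1/2})^2$, which is $4$ for MHR types.*

*Proof.* Below the top of the support, $\lambda=U_F/S_F$ is locally Lipschitz. Almost everywhere, $\lambda'=\kappa\lambda-1$, where $\kappa$ is the hazard rate. Convexity gives
$$S_F(s+t)\le S_F(s)\big(1+(1-\alpha)\kappa(s)t\big)^{-1/(1-\alpha)},$$
where the last factor is read as $e^{-\kappa(s)t}$ when $\alpha=1$. Integrating over $t\ge0$ yields $\kappa\lambda\le1/\alpha$. Thus $\lambda(s)\le W_F+(1/\alpha-1)s$, and so $\tau_B(F)\le B-1+1/\alpha$.

With $b=B-1$, Theorem 3.1 now gives
$$\mathbb E_\pi\mathrm{Rev}_M\le(1+1/b)\big((b+1/\alpha)\,\mathrm{Static}(\pi)+\mathbb E_\pi\mathrm{Reg}_M\big).$$
Minimizing over $b>0$ proves the claim. $\square$

The next result shows that this bound is asymptotically exact as $\alpha\to0$.

**Proposition 3.3.** *The gain of $\alpha$-strongly regular types is at least $\alpha^{-1/(1-\alpha)}$ for $\alpha\in(0,1)$, and at least $e$ for $\alpha=1$.*

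*Proof.* Take the survival function $(1+(1-\alpha)r)^{-1/(1-\alpha)}$, or $e^{-r}$ if $\alpha=1$. Its mean and monopoly price both equal $1/\alpha$. Rescale it to a type $F$ of mean $1$. The claimed bound is then $1/\mathrm{OPT}(F)$.

Fix $p>0$ and $K$, and let $z=U_F(p)$, so that $0<1-z\le p$. For $j=1,\dots,K$, type $j$ is $F$ scaled by $D^j$ and has prior weight proportional to $D^{-j}$. Its lottery posts $pD^j$ with probability $z^{K-j}$, and $\infty$ otherwise.

In units of $D^j$, type $j$ gets $z^{K-j+1}$ from its own lottery. It gets at most this from a lower type's lottery, and at most $U_F(pD)$ from a higher type's. For large $D$, the menu policy therefore implements this assignment.

With unnormalized weights, the policy earns $R_F(p)(1-z^K)/(1-z)\ge S_F(p)(1-z^K)$. The static revenue $\sup_r\sum_jR_F(r/D^j)$ tends to $\mathrm{OPT}(F)$ as $D\to\infty$, since $R_F$ vanishes at $0$ and $\infty$. Now let $K\to\infty$ and then $p\to0$. $\square$

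Theorem 3.1 extends to second-price auctions with lazy personalized reserves. Let $b\sim G$ be the highest competing bid, independent of the buyer's value. Replace $r$ by $\max(r,b)$ in $R_F$ and $U_F$, and mark the resulting quantities with a superscript $G$. The regret $\mathrm{Reg}^G_M$ counts stage-2 utility only. With competition, misreporting in stage 1 can be costly, so this is the relevant regret when the learning stage is short.

**Proposition 3.4.** *Let $\nu$ be the lottery of Theorem 3.1 for $B=2$. For every $G$ and every $F$ with $\tau=\tau_2(F)<\infty$,*
$$\mathrm{Rev}^G_M(F)\le2\tau R^G_F(\nu)+(2\tau^2+3\tau+1)R_F^G(0)+2\,\mathrm{Reg}^G_M(F).$$

The proof is in Appendix A.1. For MHR types $\tau\le2$, so a policy with zero regret earns at most $19$ times the static revenue, whatever the competition.

## 4. Incentive Compatible Policies for Heavy-tailed Distributions

Without regularity, incentive compatibility can cost nothing even when learning has the largest possible order of value.

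**Theorem 4.1.** *For all large $H$, there are a prior $\pi$ on types in $[1,H]$ and an IC policy that earns exactly $\mathrm{OPT}(F)$ from each type in the support, with $\mathbb E_\pi\mathrm{OPT}=\Omega(L)\cdot\mathrm{Static}(\pi)$.*

*Proof.* Let $K=\lfloor(L-1)/2\rfloor$. For $j=1,\dots,K$, set $a_j=e^j$ and $b_j=e^{2K+1-j}$, and define
$$S_j(r)=\begin{cases}a_j/\max(r,a_j),&r\le ea_j,\\ a_j/\max(r,b_j),&ea_j<r\le eb_j,\\0,&r>eb_j.\end{cases}$$
Both $a_j$ and $b_j$ are monopoly prices, with revenue $a_j$. Let $\mu_j$ post each with probability $1/2$.

Put $\xi=1-ea_j/b_j\in[0,1)$. At the prices $0,a_j,ea_j,b_j,eb_j$, the function $U_j/a_j$ equals $3+\xi,\ 2+\xi,\ 1+\xi,\ 1,\ 0$, respectively. So $2U_j(\mu_j)/a_j=3+\xi$. If $k<j$, then $b_k\ge eb_j$, and $2U_j(\mu_k)/a_j\le3+\xi$. If $k>j$, both prices are at least $ea_j$, and $2U_j(\mu_k)/a_j\le2+2\xi$. The menu policy thus implements the assignment.

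Give type $j$ weight $1/a_j$, so that the policy earns $K$. Let $\chi(t)=\min(1,e^t)\mathbf 1[t\le1]$. A static price $e^x$ earns at most $\sum_{i=1}^{2K}\chi(x-i)\le1+\frac e{e-1}$. $\square$

A regular type cannot have two separated monopoly prices. We instead write a codeword into its tail.

**Lemma 4.2.** *There is a constant $c_0\ge1$ such that, for every $K\ge2$, there are $d\le c_0\ln K$ and words $c^1,\dots,c^K\in\{0,1\}^d$ with the following properties. The sums $\sum_ic_i^j$ and $\sum_iic^j_i$ do not depend on $j$, and $\sum_i(c_i^j-c_i^k)c_i^j\ge d/8$ for $j\ne k$.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points. Greedy selection gives at least $e^{d/8}$ words at pairwise distance at least $d/4$. The pair of sums takes at most $(d+1)^3$ values, so $K$ of the words share both sums for some $d=O(\ln K)$. For words of equal weight, $\sum_i(c_i^j-c_i^k)c_i^j$ is half their distance. $\square$

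**Theorem 4.3.** *There is a constant $c>0$ with the following property. For every $\eta\in(0,1/2]$ and all sufficiently large $H$, there are a prior $\pi$ on $\mathcal R_H$ and an IC policy that earns at least $(1-\eta)\mathrm{OPT}(F)$ from each type in the support, with*
$$\mathbb E_\pi\mathrm{OPT}\ge c\,\eta\,\frac L{\ln^2L}\,\mathrm{Static}(\pi).$$

*Proof.* Take the words of Lemma 4.2, and set $\ell=64dK/\eta$ and $L_0=K+d\ell$. We can choose $K=\Omega(\eta L/\ln^2L)$ so that $L_0\le L$. Let $I_i=[K+(i-1)\ell,K+i\ell)$ for $i=1,\dots,d$.

*The types.* For $j=1,\dots,K$, define a nonincreasing function $\theta_j$ on $[j,L_0)$ by
$$\theta_j=\frac1K\ \text{ on }[j,K),\qquad\theta_j=\frac1K\Big(1-\frac{i-c_i^j}{2d}\Big)\ \text{ on }I_i.$$
Type $j$ is supported on $[e^j,e^{L_0}]$, where
$$\frac1{S_j(r)}=1+e^{-j}\int_{e^j}^r\frac{ds}{\theta_j(\ln s)}.$$
The slope of $1/S_j$ is nondecreasing, so the type is regular.

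Let $\phi_j(x)=e^{-j}R_j(e^x)$, which equals $e^{x-j}$ for $x\le j$. On $[j,L_0]$, the function $w=1/\phi_j$ solves $w'=1/\theta_j-w$ with $w(j)=1$. It follows that
$$\max\{1,K(1-e^{j-x})\}\le w(x)\le1/\theta_j(x)\le2K.$$
In particular, $e^j$ is a monopoly price. Also $\phi_j-\theta_j=\theta_jw'/w\ge0$, and its integral over $[j,L_0]$ is at most $\ln(2K)/K\le1$. Hence $\phi_j-\theta_j\mathbf 1_{[K,L_0)}$ is nonnegative, and its integral over $\mathbb R$ is at most $3$.

*The policy.* Let the log-reserve under $\mu_j$ have distribution function $X_j$, where
$$X_j=0\text{ below }j,\qquad X_j=1-\eta\text{ on }[j,K),\qquad X_j=1-\eta+\eta\,\frac{i-1+c_i^j}d\text{ on }I_i.$$
Any remaining mass is at $\infty$. This lottery posts the monopoly price with probability at least $1-\eta$. For $k\ne j$, (1) and Lemma 4.2 give
$$\begin{aligned}e^{-j}\big(U_j(\mu_j)-U_j(\mu_k)\big)&=\int(X_j-X_k)\phi_j\\&\ge\frac{\eta\ell}{dK}\sum_i(c_i^j-c_i^k)\Big(1-\frac i{2d}+\frac{c_i^j}{2d}\Big)-3\\&\ge\frac{\eta\ell}{16dK}-3=1.\end{aligned}$$
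So the menu policy assigns $\mu_j$ to type $j$.

*The prior.* Give type $j$ weight $e^{-j}$. The monopoly revenues then sum to $K$, while a static price $e^x$ earns $\sum_j\phi_j(x)$. The terms with $j\ge x$ sum to at most $\frac e{e-1}$. At most one term has $0<x-j<1$, and it is at most $1$. Every other term is at most $\frac e{(e-1)K}$. The static revenue is therefore less than $5$. $\square$

## 5. A Tight Tradeoff for Regular Distributions

We now show that no policy improves on the order of Theorem 4.3.

**Theorem 5.1.** *There are constants $C$ and $H_0$ such that, for every $H\ge H_0$ and every policy $M$, there is a lottery $\nu$ with*
$$\mathrm{Rev}_M(F)\le C\frac L{\ln^2L}\,R_F(\nu)+\Big(1+\frac C{\sqrt{\ln L}}\Big)\mathrm{Reg}_M(F)\quad\text{for all }F\in\mathcal R_H.$$
*Together with Theorem 4.3, this gives $\mathrm{Gain}(\mathcal R_H)=\Theta\big(\log H/(\log\log H)^2\big)$.*

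The proof aligns all types at their medians. At each scale, it summarizes a type's tail and lottery by a short signature. A type can imitate a much lower type with the same signature, which removes the reserves near her median and costs her little in the tail. The types with nobody to imitate lie in a few short intervals, and a static lottery can target those intervals.

### 5.1. Aligning the Types

Fix $M$. For $F\in\mathcal R_H$, let $m_F=\sup\{r:S_F(r)\ge1/2\}$ be the median, and put
$$h(t)=\frac{R_F(m_Fe^t)}{W_F},\qquad\Psi(t)=\int_{-\infty}^th,\qquad X(t)=M_F([0,m_Fe^t]).$$
By (1), $h$ is a probability density and $U_F(M_F)/W_F=\int Xh$. The density vanishes for $t>L$. Primes denote the same objects for a second type $F'$.

**Lemma 5.2.** *The function $h$ is nondecreasing up to some point and nonincreasing after it. For all $t$, we have $h(t)\le\Psi(t)\le2e^t$. For $0\le s\le t$, we have $h(t)\le2h(s)$. Consequently, for $t>0$,*
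$$t\,h(t)\le2\Psi(t)\qquad\text{and}\qquad\Psi(2t)\le3\Psi(t).$$

*Proof.* Let $\psi=1/S_F$. For $c>0$, the set $\{r>0:R_F(r)\ge c\}=\{r>0:\psi(r)\le r/c\}$ is an interval. Since $R_F$ attains its maximum, the first claim follows. The second follows from $rS_F(r)\le\int_0^rS_F\le r$ and $W_F\ge m_F/2$.

For the third, let $m_F\le r<r'$ with $S_F(r')>0$. Then $\psi$ is continuous at $r$, so $\psi(r)\ge2$. Convexity gives $\psi(r)\le1+(r/r')\psi(r')$. Hence $\psi(r)/2\le(r/r')\psi(r')$, which says $R_F(r')\le2R_F(r)$. The two consequences follow by integrating $h(t)\le2h(s)$ and $h(t+s)\le2h(s)$ over $s\in[0,t]$. $\square$

Define
$$g(t)=\int_{-\infty}^t\big(X(t)-X(s)\big)h(s)\,ds=\int_{(-\infty,t]}\Psi\,dX.$$
This is the buyer's normalized benefit if all reserves up to $m_Fe^t$ are replaced by zero. It is nondecreasing, and $g\le\Psi\le1$. By Lemma 5.2, for $t>0$,
$$\mathrm{Rev}_M(F)/W_F=\int h\,dX\le g(t)+2/t.\tag{3}$$

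Let $N=\lfloor\frac12\log_2L\rfloor$ and $t_k=L2^{-k}$. For $1\le n\le N$ we have $t_n\ge2^n$, and thus $\Psi(-t_n)\le n^{-2}$. Set
$$\Gamma_n(F)=\max\Big\{1,\ \max_{1\le k\le n}k^{3/2}g(t_{k-1})\Big\}\le n^{3/2}.$$

### 5.2. Short Signatures

We use the classical entropy bound for monotone functions. The form below follows by rescaling from van der Vaart & Wellner (1996, Theorem 2.7.5).

**Fact.** *There is a constant $C_0$ such that, for every $\delta>0$, the nondecreasing functions from an interval of length at most $D$ to $[0,V]$ can be partitioned into at most $2^{C_0/\delta}$ cells, each of $L^2$-diameter at most $\delta V\sqrt D$.*

**Lemma 5.3.** *There are constants $n_0$ and $C_1$ such that, for $n_0\le n\le N$, the types in $\mathcal R_H$ can be assigned at most $2^{n/2}$ signatures with the following property. If $F$ and $F'$ share a signature, then*
$$|X(t_n)-X'(t_n)|\le n^{-2}\qquad\text{and}\qquad\int_{t_n}^L(X-X')h\le C_1\Gamma_n(F)/n^2.$$

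*Proof.* Let $\Gamma=\lceil\Gamma_n(F)\rceil$ and $i_*=\lceil2\log_2n\rceil$. For $1\le k\le n$, label the interval $(t_k,t_{k-1}]$ with
$$i=\min\big\{i_*,\lfloor\log_2(1/\Psi(t_{k-1}))\rfloor\big\},\qquad j=\lfloor\log_2k\rfloor.$$
Both labels are monotone in $k$, so the union $J_{ij}$ of the intervals labeled $(i,j)$ is an interval. In the variable $y=\ln t$, it has length at most $2^j$. The intervals with $i=i_*$ have total $h$-mass at most $n^{-2}$.

*Bounds on one interval.* Fix a nonempty $J=J_{ij}$ with $i<i_*$. Lemma 5.2 gives $2^{-i}/6\le\Psi\le2^{-i}$ on $J$. Let $\hat X$ be $X$ minus its value at the left endpoint of $J$. Since $\int_J\Psi\,dX\le g(t_{2^j-1})\le\Gamma2^{-3j/2}$, on $J$ we have
$$0\le\hat X\le\min\{1,6\Gamma2^{i-3j/2}\}\le6\Gamma2^{5i/6-5j/4}.\tag{4}$$
The last step uses $\Gamma\ge1$ and $\min(1,z)\le z^{5/6}$.

Next, let $t^*$ be the point of the closure of $J$ nearest to a mode of $h$. With $\bar t=\min(t,t^*)$, define
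$$A^+(t)=\Psi(t)+\bar t\,h(\bar t),\qquad A^-(t)=A^+(t)-t\,h(t).\tag{5}$$
The function $A^+$ is nondecreasing on $J$. So is $A^-$: it equals $\Psi$ up to $t^*$, and $\Psi(t)-th(t)$ is nondecreasing wherever $h$ is nonincreasing. By Lemma 5.2, both functions take values in $[0,3\cdot2^{-i}]$.

*The signature.* Let $\delta_{ij}=C_2\,2^{(i+j)/24}/n$ for a large constant $C_2$. Record the following data.

1. The integer $\Gamma$ and all the labels.
2. The value of $X$ at the left endpoint of each nonempty $J_{ij}$, rounded down to a multiple of $n^{-2}$.
3. For each nonempty $J_{ij}$ with $i<i_*$, the cells containing $\hat X$, $A^+$ and $A^-$ as functions of $y$. The partitions come from the Fact with $\delta=\delta_{ij}$ and the ranges above, and depend only on item 1.

Among the types that share items 1–3, choose a representative, with density $h_0$. Record one more item.

4. The value of $\int_{t_n}^LXh_0$, rounded down to a multiple of $n^{-2}$.

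There are at most $(n+1)^{i_*}$ monotone label sequences and $O(\log^2n)$ intervals. So items 1, 2 and 4 have $2^{O(\log^3n)}$ possible values. Item 3 has at most $2^{3C_0\sum_{i,j}1/\delta_{ij}}\le2^{n/4}$ values when $C_2$ is large. The total is at most $2^{n/2}$ for $n\ge n_0$.

*The error.* Let $F$ and $F'$ share a signature. The first claim follows from item 2, because $t_n$ is a left endpoint. By item 4, $\int_{t_n}^L(X-X')h_0\le n^{-2}$. It remains to bound $\int_{t_n}^L(X-X')(h-h_0)$.

The intervals with $i=i_*$ contribute at most $2n^{-2}$. On the others, replacing $X-X'$ by $\hat X-\hat X'$ changes the total by at most $2n^{-2}$. On each of them, Cauchy–Schwarz in the variable $y$ and (4) give
$$\begin{aligned}\int_{J_{ij}}(\hat X-\hat X')(h-h_0)\,dt&=\int(\hat X-\hat X')(th-th_0)\,dy\\&\le\big(\delta_{ij}\,6\Gamma2^{5i/6-5j/4}\,2^{j/2}\big)\big(\delta_{ij}\,6\cdot2^{-i}\,2^{j/2}\big)\\&=36C_2^2\,\Gamma\,n^{-2}\,2^{-i/12-j/6}.\end{aligned}$$
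The sum over $i,j\ge0$ is $O(\Gamma/n^2)$, and $\Gamma\le2\Gamma_n(F)$. $\square$

### 5.3. Proof of Theorem 5.1

*The static lottery.* Let $\nu_0$ draw the log-reserve uniformly from $[-1,L]$. By (1),
$$R_F(\nu_0)=\frac{W_F-1/e}{L+1}\ge\frac{W_F}{4L}.$$
For $n_0\le n\le N$ and each signature $s$ used at level $n$, let $a_s$ be the infimum of $\ln m_F$ over its types. Let $\nu_n$ choose $s$ uniformly, and then draw the log-reserve uniformly from $[a_s-t_n,a_s+3t_n]$.

The lottery $\nu$ gives weight $2^{-n/4}/12$ to each such $\nu_n$. It gives the remaining weight, which is at least $1/2$, to $\nu_0$. Fix $F$ and write
$$\sigma=\frac{L\,R_F(\nu)}{W_F}\ge\frac18,\qquad\varepsilon=\frac{\mathrm{Reg}_M(F)}{W_F},\qquad\Gamma=\Gamma_N(F).$$

*One inequality at each scale.* We claim that, for an absolute constant $C_3$,
$$g(t_n)\le\varepsilon+C_3\frac{\Gamma+\sigma}{n^2}\qquad(n_0\le n\le N).\tag{6}$$
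Let $s$ be the signature of $F$ at level $n$.

Suppose first that $\ln m_F\le a_s+2t_n$. The interval used for $s$ then contains $[\ln m_F-t_n,\ln m_F+t_n]$. Hence
$$\sigma\ge L\cdot\frac{2^{-n/4}}{12}\cdot2^{-n/2}\cdot\frac{\Psi(t_n)-\Psi(-t_n)}{4t_n}\ge\frac{2^{n/4}}{48}\big(g(t_n)-n^{-2}\big),$$
which implies (6).

Otherwise, some $F'$ with signature $s$ has $\ln m_{F'}\le\ln m_F-2t_n$. In the coordinates of $F$, the distribution function of $M_{F'}$ at $t$ is at least $X'(t+2t_n)$. For $t\ge-t_n$, this is at least $X'(\max(t,t_n))$. The benefit of presenting $F'$ therefore satisfies
$$\begin{aligned}\varepsilon&\ge X'(t_n)\big(\Psi(t_n)-\Psi(-t_n)\big)-\int_{-\infty}^{t_n}Xh-\int_{t_n}^L(X-X')h\\&\ge g(t_n)-2n^{-2}-C_1\Gamma/n^2,\end{aligned}$$
by Lemma 5.3. This again gives (6).

*Combining the scales.* The quantity $\Gamma$ is itself defined by $g$, so (6) can be used to bound it. Choose a constant $n_1\ge n_0$ with $C_3(n+1)^{3/2}/n^2\le1/2$ for all $n\ge n_1$. If $\Gamma>n_1^{3/2}$, then $\Gamma=(n+1)^{3/2}g(t_n)$ for some $n_1\le n<N$. In that case (6) gives $\Gamma\le N^{3/2}\varepsilon+(\Gamma+\sigma)/2$. In all cases, therefore,
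$$\Gamma\le n_1^{3/2}+2N^{3/2}\varepsilon+\sigma.$$
Substitute this into (6) at $n=N$, and apply (3) with $t=t_N\ge2^N$. Since $\sigma\ge1/8$, we obtain
$$\frac{\mathrm{Rev}_M(F)}{W_F}\le\Big(1+\frac{2C_3}{\sqrt N}\Big)\varepsilon+O\Big(\frac\sigma{N^2}\Big).$$
As $N=\Theta(\ln L)$, the theorem follows. $\square$

## 6. Policies with Memory

In a long interaction, the seller can check that the buyer keeps bidding according to the distribution she first presented. This makes imitation more expensive, so the preceding upper bounds do not apply directly.

A *policy with memory* runs for $T$ stages and draws each reserve as a function of all earlier reserves and bid distributions. It is IC for $\pi$ if truthful bidding maximizes the expected total utility of every type in the support of $\pi$. Define the *gain with memory* as in Section 2.2, using revenue per stage and also taking the supremum over $T$.

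Repeating a menu policy shows that memory cannot decrease the gain. By (2) and Theorem 4.1, the gain for arbitrary types on $[1,H]$ remains $\Theta(\log H)$. For regular types memory helps by a factor of order $\log\log H$, and the separation between light and heavy tails persists.

**Theorem 6.1.** *The gain with memory of $\mathcal R_H$ is $\Theta(\log H/\log\log H)$.*

**Theorem 6.2.** *The gain with memory of MHR types on $[1,H]$ is at most $(\log\log H)^{O(1)}$.*

Both upper bounds use a single deviation. Let $y$ be a standard exponential variable, and let $v_F(y)=\sup\{r:S_F(r)\ge e^{-y}\}$, which has law $F$. Let $\mu_F$ be the law of the reserve in a uniformly random stage when type $F$ is truthful. Set
$$x_F(y)=\mu_F([0,v_F(y)]),\qquad f_F(y)=\frac{e^{-y}v_F(y)}{W_F},\qquad\rho_F=\frac{R_F(\mu_F)}{W_F}.$$
Here $x_F$ is nondecreasing and $f_F$ is a probability density on $[0,\infty)$.

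Type $F$ can bid $v_{F'}(y)$ whenever her value is $v_F(y)$, randomizing at atoms. The seller cannot then distinguish her from $F'$. So incentive compatibility requires
$$\int x_Ff_F-\rho_F\ \ge\ \int x_{F'}f_F-\rho_{F'}\frac{W_{F'}}{W_F}\tag{7}$$
for all $F,F'$ in the support. The rest of the proofs is in Appendices A.2 and A.3.

## 7. Conclusions

We have determined, up to constant factors, how much incentive compatible learning can gain over a static reserve in the two-stage single-buyer model. For MHR types, any large improvement comes with a proportional incentive to manipulate. For regular types, the seller can keep all but a factor of order $(\log\log H)^2$ of the largest possible gain, and this loss is unavoidable.

These are statements about the most favorable priors. The constructions need a known relation between a buyer's tail and her monopoly price, and it is an empirical question whether bid data exhibit one. We also leave open the exact MHR constant in $[e,4]$, the exact order of the MHR gain with memory, and the number of queries per stage needed when the seller sees only samples.

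## Appendix

## A. Omitted Proofs

### A.1. Proof of Proposition 3.4

Let $a=W_F/2$, $p=\Pr[b\le a]$ and $R_0=R_F^G(0)=\mathbb E\,R_F(b)$. Since $a\le U_F(a)\le\tau aS_F(a)$, every $b\le a$ satisfies $b\le\tau R_F(b)$. For such $b$ and every $r$,
$$-b\le U_F(\max(r,b))-U_F(r)\le0,\qquad-b\le R_F(\max(r,b))-R_F(r)\le R_F(b).$$
For $b>a$,
$$0\le U_F(\max(r,b))\le\tau R_F(b),\qquad0\le R_F(\max(r,b))\le R_F(b)+U_F(b)\le(1+\tau)R_F(b).$$

Now average over $b$. The function $U_F^G-pU_F$ takes values in an interval of length $\tau R_0$, so
$$p\,\mathrm{Reg}_M(F)\le\mathrm{Reg}_M^G(F)+\tau R_0.$$
Also $-\tau R_0\le R_F^G-pR_F\le(1+\tau)R_0$. Multiply the inequality of Theorem 3.1 by $p$ and substitute these bounds. $\square$

### A.2. Proof of Theorem 6.1

*Upper bound.* For regular $F$, the value $v_F$ is a concave function of $e^y$. So $q\,v_F(-\ln q)$ is concave and nonnegative on $(0,1]$. It follows that $f_F$ is unimodal, and that $f_F(y')\le2f_F(y)$ for $\ln2\le y\le y'$. Since $f_F\le1$ and $\int f_F=1$, we get $(1+y)f_F(y)\le4$.

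Put $t=1+y$. Apply the decomposition (5) with $f_F$ and its integral in place of $h$ and $\Psi$. It writes $tf_F$ as a difference of two nondecreasing functions with values in $[0,5]$.

The mass of $f_F$ beyond $y=2L$ is at most $e^{-L}$. The range $y\le2L$ has length $D=\ln(1+2L)$ in the variable $\ln t$. On this range, record the cells of the two monotone functions and of $x_F$, with $\delta=C_4/\ln L$. For a large constant $C_4$, there are at most $L^{1/4}$ possibilities.

In each resulting group choose a representative $f_0$, and also record $\int x_Ff_0$ to within $1/\ln L$. For large $L$ there are at most $\sqrt L$ signatures. By Cauchy–Schwarz, types with the same signature satisfy
$$\int(x_F-x_{F'})f_F\le\frac1{\ln L}+10\delta^2D+2e^{-L}=O(1/\ln L).$$

Let $m_s$ be the smallest median among the types in the support with signature $s$. Lemma 5.2 implies $\mathrm{OPT}(F)\le2m_F$, and we have $W_F\ge m_F/2$. Consider a type $F$ with signature $s$.

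- If $m_F\ge m_s\ln L$, apply (7) with the type of signature $s$ and median $m_s$. This gives $\rho_F=O(1/\ln L)$.
- Otherwise, $R_F(\mu_F)\le2m_s\ln L\le4\ln L\cdot R_F(m_s)$.

By (2), the expected revenue per stage is at most $\big(O(L/\ln L)+4\sqrt L\ln L\big)\mathrm{Static}(\pi)$.

*Lower bound.* Let $K=\lfloor L/2\rfloor$ and take the words of Lemma 4.2. Set $\beta=1/(2c_0)$ and $\ell=48/\beta$. Let $I_1,\dots,I_d$ be consecutive left-closed intervals starting at $0$, with $|I_i|=\ell(1+\beta)^i$. For large $K$, their total length is at most $\ell d\sqrt K\le K$.

Let $\theta_j=(1+\beta)^{c_i^j-i}$ on $I_i$, and $\theta_j=0$ after $I_d$. This function is nonincreasing and at most $1$. Define type $j$ by
$$v_j(y)=e^j\Big(1+\int_0^ye^u\theta_j(u)\,du\Big).$$
This is concave in $e^y$ and lies in $[e^j,e^{j+\min(y,K)}]$, so the type belongs to $\mathcal R_H$.

The function $\phi_j=e^{-j-y}v_j$ solves $\phi_j'=\theta_j-\phi_j$ with $\phi_j(0)=1$. Hence $\phi_j\ge\theta_j$, the function $\phi_j$ is nonincreasing, and $\int(\phi_j-\theta_j)=1$. In particular, the monopoly price and revenue equal $e^j$, and $e^{-j}W_j=\int\phi_j\le1+2\ell d$.

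Let $x_j=\frac12+\frac{i-1+c_i^j}{2d}$ on $I_i$, continued as a constant after $I_d$. This allocation rule comes from a lottery $\mu_j$ whose finite atoms are the values of $v_j$ at the left endpoints of the intervals. Its revenue from type $j$ lies in $[e^j/2,e^j]$. For $k\ne j$,
$$\int(x_j-x_k)\phi_j\ge\frac\ell{2d}\sum_i(c_i^j-c_i^k)(1+\beta c_i^j)-1\ge\frac{\ell\beta}{16}-1=2.$$
Therefore
$$U_j(\mu_j)\ge e^j\Big(1+\int x_k\phi_j\Big).\tag{8}$$

The policy uses reserve zero in stage 1. Afterwards, it draws independently from $\mu_k$ as long as every earlier bid distribution equals type $k$, and it posts $\infty$ otherwise.

If type $j$ presents her own type in stage 1, or none of the $K$ types, she cannot beat truthful bidding. Suppose she presents type $k\ne j$. In any stage where she maintains that distribution and the reserve is $r$, she wins a fraction $S_k(r)$ of the queries. These are worth at most her most valuable $S_k(r)$ fraction. This nonnegative bound has expectation $e^j\int x_k\phi_j$ under $r\sim\mu_k$. She can also earn at most $W_j$ in one final deviating stage. By (8), the policy is IC once $T-1\ge1+2\ell d$.

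Give type $j$ weight $e^{-j}$, so that the revenue per stage is at least $K/4$. Let $\bar\phi\ge\phi_j$ be the function built in the same way from the all-ones word. For $x\ge j$, the bound $v_j(y)\le e^{j+y}$ and the monotonicity of $\phi_j$ give $e^{-j}R_j(e^x)\le\bar\phi(x-j)$. A static price thus earns at most $\frac e{e-1}+1+\int\bar\phi=O(d)$. The ratio is $\Omega(L/\ln L)$. $\square$

### A.3. Proof of Theorem 6.2

For MHR $F$, the function $\bar v_F=v_F/W_F$ is nonnegative, nondecreasing and concave, with $\int e^{-y}\bar v_F=1$. Hence $1\le\bar v_F(1)\le e$, and $\ln\bar v_F$ is $1$-Lipschitz in $\ln y$. In particular, $S_F(W_F)\ge1/e$.

Let $Y=3\ln L$. On $[1/8,Y]$, round $\ln\bar v_F$ to a small constant precision at the points of an equally fine grid in $\ln y$. There are $O(\ln Y)$ grid points, and each rounded value has $O(1)$ possibilities given its predecessor. The types therefore split into $Y^{O(1)}$ groups, within each of which $\bar v_F\ge\frac{17}{18}\bar v_{F'}$ on $[1/8,Y]$.

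Let $Q_F(y)=\int_y^\infty f_F$. We claim that, for $F,F'$ in one group and large $L$,
$$Q_{F'}(y)-Q_F(y)\le\tfrac12f_{F'}(y)+L^{-2}\qquad(y>0).\tag{9}$$
There are three cases.

- For $y\ge Y$, we have $Q_{F'}(y)\le e(Y+1)e^{-Y}\le L^{-2}$.
- For $1/8\le y\le Y$, the left side is at most $Q_{F'}(y)/18+L^{-2}$. Concavity gives $Q_{F'}(y)\le(1+1/y)f_{F'}(y)\le9f_{F'}(y)$.
- For $y<1/8$, the left side is at most
$$1-Q_F(y)\le y\bar v_F(1/8)\le2y\bar v_{F'}(1/8)\le\tfrac14\bar v_{F'}(y)\le\tfrac12f_{F'}(y).$$

A reserve that sells to $F'$ with probability $e^{-y}\in(0,1)$ earns $W_{F'}f_{F'}(y)$. It contributes $Q_{F'}(y)-Q_F(y)$ to $\int x_{F'}(f_{F'}-f_F)$. A reserve that sells with probability $0$ or $1$ contributes nothing. Averaging (9) over $\mu_{F'}$ thus gives
$$\int x_{F'}(f_{F'}-f_F)\le\rho_{F'}/2+L^{-2}.$$
Write $z_F=\int x_Ff_F-\rho_F\in[0,1]$. Whenever $W_F\ge4W_{F'}$, inequality (7) now yields
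$$z_F\ge z_{F'}+\rho_{F'}/4-L^{-2}.$$

Within one group, let $\rho_k$ be the largest $\rho_F$ among types in the support with $W_F\in[4^k,4^{k+1})$, or $0$ if there are none. Chain the last inequality along the maximizers for even $k$. There are at most $L$ steps, and the last $\rho_k$ is at most $1$, so the even terms sum to at most $9$. The same holds for odd $k$, and thus $\sum_k\rho_k\le18$.

A type with $W_F\in[4^k,4^{k+1})$ has $R_F(4^k)\ge W_F/(4e)$, so its revenue is at most $4e\rho_kR_F(4^k)$. Each group therefore contributes at most $72e\cdot\mathrm{Static}(\pi)$. There are $(\log\log H)^{O(1)}$ groups. $\square$
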